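\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\floatname{algorithm}{Mechanism}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Vcg}{\textnormal{\textsc{Vcg}}}
\newcommand{\Markup}{\textnormal{\textsc{Markup}}}
\newcommand{\Min}{\textnormal{\textsc{Min}}}

\title{A Short Proof for Approximating the Broker's Profit\\ with Additive Buyers and Independent Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A broker trades between sellers, who own one item each, and buyers, who may want many items. Chen, Li and Li proved that when the buyers are additive and all values are independent, a dominant-strategy incentive-compatible (DSIC) mechanism is an 8-approximation to the optimal DSIC profit. We give a short proof of their theorem in the same model. It also improves the factor, to $3$ when the buyers' values have finite means and to $3+\varepsilon$ otherwise.

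The mechanism charges either item prices or an entry fee equal to the surplus of a random sample. Its analysis rests on one inequality about a single buyer, proved by resampling one coordinate at a time, which extends a recent argument of Huang. The only auction theory we assume is the classical theory of single-parameter agents.
\end{abstract}

\section{Introduction}
In a two-sided market, a {\em broker} must obtain each item from its owner before she can sell it. Her {\em profit} is what she collects from the buyers less what she pays to the sellers. Both sides have private values, and she wants truthful reporting to be a dominant strategy for everyone.

Chen, Li and Li \cite{CLL} gave an 8-approximation to the optimal DSIC profit for additive buyers with independent values. They first pass to a {\em production-cost market}, in which each seller is replaced by a known cost. This step is short. Most of the work lies in approximating the optimal profit in that market by a {\em cost-monotone} mechanism, one in which a higher cost never makes an item more likely to be sold. For this they use the duality framework of \cite{CDW}. It bounds the profit by five terms, which are then handled through an auxiliary single-parameter market, a core--tail decomposition and a concentration bound. We show that none of these tools is needed.

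\subsection{Main Results and Techniques}
We work in the model of \cite{CLL}, recalled in Section~\ref{sec:prelim}.

\smallskip
{\em Theorem \ref{thm:main} (Informal). For additive buyers and independent values, a DSIC and individually rational mechanism is a $3$-approximation to the best such mechanism if the buyers' values have finite means. Without finite means, the factor is $3+\varepsilon$ for any $\varepsilon>0$.}
\smallskip

We start from a second-price auction for each item, with the cost as its reserve. The broker either marks up the winners' prices or charges entry fees. A buyer's fee is the surplus that a fresh sample from her distribution would have had in her place. This choice serves two purposes. First, the buyer and the sample are symmetric, so the broker collects at least half of the smaller of their surpluses in expectation, together with half of the second-price profit. Second, cost-monotonicity holds sample by sample, since a discount on an item that the buyer takes is worth at least as much to her as to the sample.

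A single inequality, Lemma~\ref{lem:key}, shows that the markups, the smaller surplus and the second-price profit add up to at least the optimal profit. In Appendix~\ref{app:bic}, the same lemma gives a 4-approximation to the optimal {\em Bayesian} profit in production-cost markets, for additive buyers with independent values of finite mean. The corresponding factor in \cite{CLL}, and in \cite{CDW} for auctions, is~8.

\subsection{Related Work}
{\em Bayesian auctions} for one additive buyer with independent values admit a 6-approximation by selling separately or as a bundle \cite{BILW}. The factor was lowered to $5.2$ in \cite{MSL}, and recently to $3$ in \cite{GH} and $1+\pi^2/6$ in \cite{Huang}. For many buyers, \cite{Yao} obtained a constant by comparing each value with the highest competing bid and charging entry fees, and \cite{CDW} improved the constant to~8. We use the same comparison. Entry fees computed from samples appear in \cite{GK,CD}, and our item prices are a variant of the lookahead auction \cite{Ronen}.

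The closest argument to ours is that of Huang \cite{Huang}, who proves the case $b=0$ of Lemma~\ref{lem:key}. We take three ideas from it: to study total value minus utility, to compare it with an independent copy one coordinate at a time, and to charge each coordinate to unallocated value plus a one-item revenue. Costs and competing buyers introduce thresholds $b>0$. The function being studied then decreases below each threshold, and that charge no longer covers its fluctuations. We resample only one of the two arguments of a minimum, so that the decreasing part costs nothing.

{\em Two-sided markets} with a profit-maximizing broker go back to \cite{MS}. The reduction to production costs is due to \cite{JW} for one buyer and to \cite{CLL} in general. We include its proof for completeness. Cai and Zhao \cite{CZ} study a related model in which the designer's costs are hidden from the buyers and incentives are Bayesian.

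\section{Preliminaries}\label{sec:prelim}
There are $n$ buyers and $m$ sellers. Seller $j$ owns item $j$ and has value $s_j\ge 0$ for it, drawn from a distribution with cumulative probability $F_j$ and density $f_j$. Buyer $i$ has value $v_{ij}\geq 0$ for item $j$, drawn from $D_{ij}$, and is {\em additive}: her value for a set $A$ is $\sum_{j\in A}v_{ij}$. All these values are independent, and reports range over the supports. We write $D_i=\times_j D_{ij}$ and $a^+=\max\{a,0\}$. The $D_{ij}$ may be irregular and may have atoms. We take them to have finite means until Appendix~\ref{app:means}, which removes this assumption.

Given the reports, a mechanism gives item $j$ to buyer $i$ with probability $x_{ij}$ and buys it from its seller with probability $x^S_j$, where $\sum_i x_{ij}\le x^S_j\le 1$. It charges buyer $i$ an amount $p_i\ge0$ and pays seller $j$ an amount $p^S_j\ge0$. Utilities are quasi-linear. The mechanism is {\em DSIC} if truthful reporting maximizes each agent's utility whatever the others report. It is {\em individually rational} (IR) if that utility is always non-negative. Both conditions are in expectation over the mechanism's coins. The profit of a mechanism $\cM$ is
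$$PFT(\cM)=\bE\sum_i p_i-\bE\sum_j p^S_j,$$
and $OPT$ is its supremum over DSIC and IR mechanisms.

A {\em production-cost market} has no sellers. Instead, one unit of each item $j$ is available at a public cost $c_j\geq 0$. The profit is $PFT(\cM;c)=\bE[\sum_i p_i-\sum_{i,j}c_jx_{ij}]$, and $OPT(c)$ is its supremum over DSIC and IR mechanisms. In either market, an {\em $\alpha$-approximation} earns at least $1/\alpha$ of the optimum.

We use two classical facts about single-parameter agents.

\begin{fact}[\cite{Myerson}; see \cite{HN} for arbitrary distributions]\label{fact:buyer}
A truthful and IR mechanism that sells one item to one buyer with random value $Y\ge0$ has expected revenue at most $\sup_{a\ge0}a\Pr[Y\ge a]$.
\end{fact}

\begin{fact}[\cite{Myerson,MS}]\label{fact:seller}
Let $\phi_j$ be the ironed version of seller $j$'s virtual value $s_j+F_j(s_j)/f_j(s_j)$. It is non-decreasing and $\phi_j(s_j)\ge s_j$. Fix the reports of all other agents.
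\begin{itemize}
\item[(a)] If $(x^S_j,p^S_j)$ is truthful and IR for seller $j$, then $\bE\, p^S_j\ge\bE[\phi_j(s_j)x^S_j]$.
\item[(b)] If $x^S_j$ is a non-increasing function of $\phi_j(s_j)$, then threshold payments make it truthful and IR, and $\bE\, p^S_j=\bE[\phi_j(s_j)x^S_j]$.
\end{itemize}
\end{fact}

Under a deterministic rule, the {\em threshold payment} to a seller who sells is the supremum of the values in her support at which she would sell. A randomized monotone rule is a mixture of deterministic ones. An infinite virtual value, which can occur only at the top of the support, means that the item is unavailable.

\section{From Two-sided Markets to Production-Cost Markets}\label{sec:reduction}
This section recalls the reduction of \cite{CLL}. It holds for arbitrary valuations of the buyers.

\begin{definition}
A mechanism for production-cost markets is {\em cost-monotone} if, for each item $j$, the probability $\sum_i x_{ij}$ is non-increasing in $c_j$ when the bids and the other costs are fixed.
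\end{definition}

{\bf Reduction.} Given a cost-monotone mechanism $\cM^c$, define a two-sided mechanism $\cM$ as follows. Run $\cM^c$ with costs $\phi(s)=(\phi_j(s_j))_j$, buy exactly the items that it sells, and give the sellers their threshold payments.

\begin{theorem}[\cite{CLL}]\label{thm:reduction}
Suppose $\cM^c$ is DSIC, IR, cost-monotone and an $\alpha$-approximation for every cost vector, and that the threshold payments are finite. Then $\cM$ is DSIC, IR and an $\alpha$-approximation for the two-sided market.
\end{theorem}

\begin{proof}
The buyers' incentives are those of $\cM^c$. By Fact~\ref{fact:seller}(b), $\cM$ is truthful and IR for the sellers, and $PFT(\cM)=\bE_s\,PFT(\cM^c;\phi(s))$.

Now take any DSIC and IR two-sided mechanism. By Fact~\ref{fact:seller}(a) and feasibility, its profit is at most
$$\bE_s\,\bE_v\Big[\sum_i p_i-\sum_{i,j}\phi_j(s_j)x_{ij}\Big].$$
For fixed $s$, its rules for the buyers form a DSIC and IR production-cost mechanism. So the inner expectation is at most $OPT(\phi(s))\le\alpha\, PFT(\cM^c;\phi(s))$.
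\end{proof}

\section{A Mechanism for Additive Buyers}

\subsection{The Profit in Production-Cost Markets}
Fix the costs $c$. Buyer $i$ {\em leads} item $j$ if $v_{ij}\ge c_j$ and she is its highest bidder, with ties broken by index. Let $L_{ij}$ be the indicator of this event, and define
$$\beta_{ij}=\max\big(\{c_j\}\cup\{v_{kj}:k\ne i\}\big),\qquad \sigma_i(z)=\sum_j(z_j-\beta_{ij})^+ .$$
Thus $\beta_{ij}$ is her price in the second-price auction with reserve $c_j$, and $\sigma_i(z)$ is the surplus of a value vector $z$ at these prices. She leads $j$ if $v_{ij}>\beta_{ij}$, and only if $v_{ij}\ge\beta_{ij}$. For $b\ge0$, let
$$r_{ij}(b)=\sup_{a\ge b}\,(a-b)\Pr[v_{ij}\ge a],$$
and let $\rho_{ij}(b)$ be the smallest maximizer. It exists because the objective is upper semicontinuous and, the mean being finite, tends to $0$ as $a\to\infty$.

\begin{algorithm}[htbp]
\caption{$\cM^*$ for Production-Cost Markets}\label{mech}
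\begin{algorithmic}[1]
\STATE Collect the bids $v$. Run $\cM_{IP}$ with probability $1/3$, and $\cM_{EF}$ otherwise.
\STATE {\em Item prices ($\cM_{IP}$).} Buyer $i$ gets item $j$ at price $\rho_{ij}(\beta_{ij})$ if she leads $j$ and $v_{ij}\ge\rho_{ij}(\beta_{ij})$.
\STATE {\em Entry fees ($\cM_{EF}$).} For each buyer $i$, draw an independent sample $t_i\sim D_i$. If $\sigma_i(v_i)\ge\sigma_i(t_i)$, she {\em enters}: she gets the items she leads and pays $\sigma_i(t_i)+\sum_j L_{ij}\beta_{ij}$. Otherwise she gets nothing and pays nothing.
\end{algorithmic}
\end{algorithm}

Mechanism~\ref{mech} is feasible because each item has at most one leader. A buyer's prices and fee do not depend on her own bid, and she receives her best option given them, where staying out is an option. Hence $\cM^*$ is DSIC and IR for every outcome of its coins.

We compare both its profit and the optimal profit with three quantities:
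$$\Vcg=\bE\sum_{i,j}L_{ij}(\beta_{ij}-c_j),\quad
\Markup=\bE\sum_{i,j}r_{ij}(\beta_{ij}),\quad
\Min=\bE\sum_i\min\{\sigma_i(v_i),\sigma_i(t_i)\}.$$

\begin{lemma}\label{lem:profit}
$PFT(\cM_{IP};c)\ge\Markup$ and $PFT(\cM_{EF};c)\ge\frac12(\Vcg+\Min)$.
\end{lemma}

\begin{proof}
Fix $i$ and $v_{-i}$. In $\cM_{IP}$, if $\rho_{ij}(\beta_{ij})>\beta_{ij}$ then $i$ buys $j$ whenever her value reaches the price. Since $c_j\le\beta_{ij}$, this earns at least $r_{ij}(\beta_{ij})$ in expectation. Otherwise $r_{ij}(\beta_{ij})=0$, and no sale loses money.

In $\cM_{EF}$, the surpluses $X=\sigma_i(v_i)$ and $X'=\sigma_i(t_i)$ are i.i.d., and
$$\min\{X,X'\}\le X'\,\bI[X\ge X']+X\,\bI[X'\ge X].$$
So the expected fee collected is at least $\frac12\bE\min\{X,X'\}$. By symmetry, $i$ enters with probability at least $\frac12$. Both $L_{ij}$ and $\Pr[i\text{ enters}\mid v_{ij}]$ are non-decreasing functions of $v_{ij}$, so their covariance is non-negative. Hence she gets item $j$ with probability at least $\frac12\bE L_{ij}$, and each such sale earns a further $\beta_{ij}-c_j\geq 0$.
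\end{proof}

The next lemma, about a single buyer, is the main step.

\begin{lemma}\label{lem:key}
Let an additive buyer have independent values $v=(v_1,\dots,v_m)$ with finite means, and let $t$ be an independent copy of $v$. For $b\in\bR_{\ge0}^m$, put
$$\sigma(z)=\sum_j(z_j-b_j)^+,\qquad r_j=\sup_{a\ge b_j}(a-b_j)\Pr[v_j\ge a].$$
Then every truthful and IR mechanism $(x,p)$ for this buyer satisfies
$$\bE\,p(v)\le\bE\sum_j x_j(v)\min\{v_j,b_j\}+\sum_j r_j+\bE\min\{\sigma(v),\sigma(t)\}.$$
\end{lemma}

\begin{proof}
For $z\in\bR^m_{\geq0}$ let $u(z)=\sup_{v'}(x(v')\cdot z-p(v'))^+$, where $v'$ ranges over all reports. This function is non-negative, is non-decreasing and 1-Lipschitz in each coordinate, and equals the truthful utility on the support. Let $y_j=(v_j-b_j)^+$, let $v^{(j)}$ be $v$ with $v_j$ replaced by $\min\{v_j,b_j\}$, and set
$$w=\sigma(v)-u(v),\qquad w_j=\sigma(v^{(j)})-u(v^{(j)}).$$
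Then $w_j\le w\le\sigma(v)$. Also, $w_j$ is non-increasing in $v_j$, because $\sigma(v^{(j)})$ does not depend on $v_j$. From $p(v)=x(v)\cdot v-u(v)$ we get
\begin{equation}\label{eq:payment}
p(v)=\sum_j x_j(v)\min\{v_j,b_j\}+w-\sum_j(1-x_j(v))y_j .
\end{equation}

{\em One item.} We have $w-w_j=(1-x_j(v))y_j+q_j$, where $q_j=x_j(v)y_j-u(v)+u(v^{(j)})$. Fix $v_{-j}$ and regard $u$ and $x_j$ as functions of coordinate $j$ alone. Consider selling one item to a buyer with value $y_j$ as follows: she pays $q_j$ and, if $y_j>0$, gets the item with probability $x_j(b_j+y_j)$. Type $0$ gets nothing and pays $0$. A type $y\ge0$ has truthful utility $u(b_j+y)-u(b_j)\ge0$. Reporting $y'>0$ gives her
$$u(b_j+y')+(y-y')\,x_j(b_j+y')-u(b_j),$$
which is no larger, by the definition of $u$. So Fact~\ref{fact:buyer} gives $\bE\,q_j\le r_j$, and
\begin{equation}\label{eq:one}
\bE[w-w_j]\le\bE[(1-x_j(v))y_j]+r_j .
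\end{equation}

{\em Resampling.} For $0\le j\le m$ let $H_j=\sigma(t_1,\dots,t_j,v_{j+1},\dots,v_m)$. Take $j\geq 1$ and fix all variables except $v_j$ and $t_j$. Then $w_j=g(v_j)$, $H_{j-1}=h(v_j)$ and $H_j=h(t_j)$, with $g$ non-increasing and $h$ non-decreasing. Therefore
$$\min\{g(v_j),h(v_j)\}+\min\{g(t_j),h(t_j)\}\le\min\{g(v_j),h(t_j)\}+\min\{g(t_j),h(v_j)\},$$
because the right side pairs the larger value of $g$ with the larger value of $h$. As $v_j$ and $t_j$ are i.i.d., taking expectations gives the middle inequality in
$$\bE\min\{w,H_{j-1}\}-\bE[w-w_j]\le\bE\min\{w_j,H_{j-1}\}\le\bE\min\{w_j,H_j\}\le\bE\min\{w,H_j\}.$$
The outer two hold because $w_j\le w$. Now sum over $j$. Since $w\le\sigma(v)=H_0$ and $H_m=\sigma(t)$,
\begin{equation}\label{eq:hybrid}
\bE\,w\le\sum_j\bE[w-w_j]+\bE\min\{\sigma(v),\sigma(t)\}.
\end{equation}
Substituting \eqref{eq:hybrid} and then \eqref{eq:one} into the expectation of \eqref{eq:payment} proves the lemma.
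\end{proof}

\begin{theorem}\label{thm:cost}
For additive buyers with independent values of finite mean, $\cM^*$ is DSIC, IR and a 3-approximation to $OPT(c)$ for every cost vector $c$.
\end{theorem}

\begin{proof}
Take any DSIC and IR mechanism $\cM=(x,p)$. For each $i$ and $v_{-i}$, apply Lemma~\ref{lem:key} to buyer $i$ with $b_j=\beta_{ij}$. Averaging over $v_{-i}$, summing over $i$ and subtracting the costs gives
$$PFT(\cM;c)\le\bE\sum_{j}\sum_i x_{ij}(v)\big(\min\{v_{ij},\beta_{ij}\}-c_j\big)+\Markup+\Min .$$
If nobody leads item $j$, all its values are below $c_j$ and the inner sum is at most $0$. If buyer $k$ leads it, then $\min\{v_{ij},\beta_{ij}\}\le\beta_{kj}$ for every $i$, so the inner sum is at most $\beta_{kj}-c_j$. The first term is thus at most $\Vcg$. By Lemma~\ref{lem:profit},
\[OPT(c)\le\Vcg+\Markup+\Min\le PFT(\cM_{IP};c)+2PFT(\cM_{EF};c)=3PFT(\cM^*;c).\qedhere\]
\end{proof}

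\subsection{Converting $\cM^*$ to Two-sided Markets}

\begin{lemma}\label{lem:mono}
$\cM^*$ is cost-monotone for every outcome of its coins.
\end{lemma}

\begin{proof}
Suppose item $j$ is sold to buyer $i$, and lower $c_j$. She still leads $j$, the price $\beta_{ij}$ falls by some $\delta\ge0$, and $\beta_{ik}$ is unchanged for $k\neq j$. In $\cM_{EF}$, her surplus $\sigma_i(v_i)$ rises by exactly $\delta$ and her fee $\sigma_i(t_i)$ rises by at most $\delta$. So she still enters and gets $j$.

For $\cM_{IP}$ it is enough that $\rho_{ij}$ is non-decreasing. Let $b<b'$, $\rho=\rho_{ij}(b)$ and $G(a)=\Pr[v_{ij}\ge a]$. If $b'\le a<\rho$, then $(a-b)G(a)<(\rho-b)G(\rho)$ and $(b'-b)G(a)\ge(b'-b)G(\rho)$. Subtracting gives $(a-b')G(a)<(\rho-b')G(\rho)$, so $a$ is not optimal for $b'$. Hence $\rho_{ij}(b')\ge\rho$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
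Consider a two-sided market as in Section~\ref{sec:prelim}, with additive buyers and independent values. If the buyers' values have finite means, there is a DSIC and IR mechanism that is a 3-approximation to $OPT$. For arbitrary distributions $D_{ij}$ and any $\varepsilon>0$, there is one that is a $(3+\varepsilon)$-approximation.
\end{theorem}

\begin{proof}
Mechanism $\cM^*$ sells an item only if its cost is at most the highest bid on it. Since $\phi_j(s_j)\ge s_j$, the threshold payment is at most that bid, and so is finite. The first claim now follows from Theorems~\ref{thm:reduction} and~\ref{thm:cost} and Lemma~\ref{lem:mono}. The second follows by the truncation in Appendix~\ref{app:means}.
\end{proof}

\section{Conclusion and Open Problems}
For additive buyers with independent values, a sampled entry fee and one resampling inequality suffice to approximate the broker's optimal DSIC profit. We do not know the best possible factor for mechanisms of this kind. The entropy argument of \cite{Huang} goes below 3 for one buyer without costs, and it would be interesting to obtain a similar gain here while keeping cost-monotonicity. Our proof also relies on additivity, so it does not answer the question of \cite{CLL} about unit-demand and subadditive buyers.

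\appendix
\section{Values with Infinite Means}\label{app:means}
We prove the second claim of Theorem~\ref{thm:main}. Here $OPT$ ranges over mechanisms whose profit is defined, that is, not of the form $\infty-\infty$.

Suppose first that some $r_{ij}(0)$ is infinite. Offer seller $j$ a fixed price that she accepts with positive probability, offer buyer $i$ a random price with infinite expected revenue, and trade if both accept. This earns infinite profit. So we may assume that $r_{ij}(b)\le r_{ij}(0)<\infty$ for all $i$, $j$ and $b$. Finite means were used in three places.

{\em Lemma~\ref{lem:key}.} Apply the lemma to $v$ conditioned on $\max_j v_j\le K$, an event of probability $\pi_K>0$ for large $K$. The coordinates remain independent, and each term on the right grows by a factor of at most $\pi_K^{-2}$. Letting $K\to\infty$ gives the lemma for $v$, by monotone convergence on the left.

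{\em The prices $\rho_{ij}$.} Maximize over $a\in[b,b+K]$ instead. A smallest maximizer exists, and the proof of Lemma~\ref{lem:mono} is unchanged, since $\rho\le b+K\le b'+K$. Lemma~\ref{lem:profit} holds with the restricted version of $\Markup$. At costs $\phi(s)$, its expectation over $s$ increases to the finite number $\bE_s\Markup$ as $K\to\infty$, so for some $K$ it is within a factor $1+\varepsilon/3$ of that number. The proof of Theorem~\ref{thm:reduction} needs the approximation only on average over $s$, and therefore gives the factor $3+\varepsilon$.

{\em The profit of our mechanism is defined.} Its expected payment to seller $j$ is at most
$$\bE_{s_j}\sum_i\phi_j(s_j)\Pr_{v_{ij}}[v_{ij}\ge\phi_j(s_j)]\le\sum_i r_{ij}(0)<\infty .$$

\section{The Bayesian Benchmark in Production-Cost Markets}\label{app:bic}
This appendix is not needed for Theorem~\ref{thm:main}. For production-cost markets, the proof in \cite{CLL} also bounds the profit of {\em Bayesian} mechanisms, which are truthful and IR for each buyer only in expectation over the other buyers' values. Lemma~\ref{lem:key} covers these too.

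\begin{theorem}
Consider a production-cost market with additive buyers and independent values of finite mean. Run $\cM^*$ with probability $3/4$, and otherwise run second-price auctions with reserves $c$. This DSIC and IR mechanism earns at least $1/4$ of the profit of any Bayesian mechanism.
\end{theorem}

\begin{proof}
Let $\cM=(x,p)$ be a Bayesian mechanism. Draw an independent copy $v'$ of the profile $v$, and let $\beta'_{ij}$ be the prices computed from $v'$. Apply Lemma~\ref{lem:key}, with $b_j=\beta'_{ij}$, to buyer $i$'s allocation and payment averaged over $v_{-i}$. Averaging over $v'$, summing over $i$ and subtracting the costs gives
$$PFT(\cM;c)\le\bE\sum_j\sum_i x_{ij}(v)\big(\min\{v_{ij},\beta'_{ij}\}-c_j\big)+\Markup+\Min .$$
The inner sum is at most $(A_j-c_j)^++(B_j-c_j)^+$, where
$$A_j=\max_{i<k}\min\{v_{ij},v'_{kj}\},\qquad B_j=\max_{i>k}\min\{v_{ij},v'_{kj}\},$$
and an empty maximum is $0$.

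For $z\geq 0$, we have $A_j>z$ exactly when the first $i$ with $v_{ij}>z$ exists and is followed by some $k$ with $v'_{kj}>z$. Given this first $i$, the later $v'_{kj}$ have the same joint distribution as the later $v_{kj}$. So $A_j$ is distributed as the second-highest value for item $j$, and by symmetry so is $B_j$. Hence $\bE\sum_j(A_j-c_j)^+=\bE\sum_j(B_j-c_j)^+=\Vcg$, and Lemma~\ref{lem:profit} gives
$$PFT(\cM;c)\le2\Vcg+\Markup+\Min\le\Vcg+3PFT(\cM^*;c).$$
The second-price auctions earn exactly $\Vcg$, so the right side is four times the profit of the mixture.
\end{proof}

\end{document}
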